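# The Noise Threshold of Convex Blind Deconvolution with Additional Autocorrelations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two coprime signals of total length $N$ can be recovered from their auto- and cross-correlations by a semidefinite program (SDP), whose dual certificate is the Gram matrix of their Sylvester matrix. We ask how much noise tolerance a typical pair of signals loses through this convex relaxation. For complex Gaussian signals we prove that the optimal stability constant of the least-squares SDP has exact order $N^2$, whereas that of the rank-one problem is $O(N)$. Below the relative noise level $N^{-2}$ every solution of the SDP is accurate. Above it, a bias on the two energies can produce an exact fit that is asymptotically orthogonal to the signal. We compute the transition curve in terms of a random Hankel operator built from the zeros of a Gaussian power series. The same operator gives the joint limit law of the smallest singular values of the random Sylvester matrix.

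## I. Introduction

The correlation of two signals $x_1\in\mathbb C^{L_1}$ and $x_2\in\mathbb C^{L_2}$ does not determine them, because zeros can be exchanged between the factors. If both autocorrelations are also known, coprime signals are identifiable up to a common phase; see [1] and, for the exact condition, [2]. Jaganathan and Hassibi [3] solved this problem for almost all signals by an SDP. Walk, Jung, Pfander and Hassibi [4] proved exactness for every coprime pair with non-zero end samples. Both proofs use the certificate $W=S^*S$, where $S$ is the Sylvester matrix of the pair. In the simulations of [4], which use Gaussian signals, the program is robust but deteriorates as $N=L_1+L_2$ grows.

The closest analytic result is due to Walk and Hassibi [5]. For real signals they bound the stability constant by an expression with leading term $46N^3/(\lambda\sqrt{\lambda_-})$, where $\lambda,\lambda_-$ are the spectral gaps of two normalized certificates. They estimate these gaps through the separation of the zeros. With gaps of the size found below, their expression has order $N^6$. Lee, Krahmer and Romberg [6] observed numerically that the corresponding gap for the cross-relation method [7] is very small for random channels. Algebraic, convex and non-convex methods are compared experimentally in [3], [8]. Smallest singular values are well understood for unstructured Gaussian matrices [9] and have been studied for rectangular Toeplitz matrices [10], but we know of no limit law for Sylvester matrices.

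In this work we ask what the relaxation itself costs for Gaussian signals. We first find the scaling limit of the small eigenvalues of $W$. We then show that the SDP has worst-case noise threshold $N^{-2}$, which is smaller by a factor of order at least $N$ than the noise tolerated by the problem it relaxes.

Three ingredients have precedents. Sorting the zeros of a random polynomial into dyadic annuli is used by Michelen and Yakir [11] for root separation. Our limit operator is an infinite analogue of the classical fact that the inverse of a Bezoutian is a Hankel matrix [12]. Hankel equations like those in our main proof underlie the spectral factorization algorithm of Janashia, Lagvilava and Ephremidze [13].

## II. The Sylvester Matrix of Gaussian Signals

We identify a sequence with its power series, writing $z$ for the variable $z^{-1}$ of [4]. Thus $\ell^2$ is the Hardy space of the unit disc, and $y=(y_1,y_2)\in\mathbb C^{L_1}\times\mathbb C^{L_2}$ is a column $Y=(Y_1,Y_2)^T$ of polynomials. The symbol $|\cdot|$ denotes the pointwise Euclidean or Frobenius norm. The norms $\|\cdot\|_p$ and unmarked integrals refer to normalized measure on the unit circle, and $\|\cdot\|=\|\cdot\|_2$.

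Put $Y^\perp=(Y_2,-Y_1)$. The Sylvester matrix of $x$, without its zero row, is the map
$$Sy=X^\perp Y=X_2Y_1-X_1Y_2$$
into the polynomials of degree at most $N-2$. If $X_1,X_2$ are coprime and of full degree, then $S$ is onto and its kernel is $\mathbb Cx$. We write $S^+$ for its pseudoinverse, $\lambda_1\le\lambda_2\le\cdots$ for the non-zero eigenvalues of $W=S^*S$, and
$$\beta=\sup_{w\neq0}\frac{\|S^+w\|}{\|w\|_{5/4}}\ \ge\ \lambda_1^{-1/2}.$$

**The signal model.** The entries of $x$ are independent standard complex Gaussians, and $N\to\infty$ with $L_1/N\to\theta\in(0,1)$. We take $N$ large, and constants $C$ do not depend on it. We write $O_P$ and $o_P$ for boundedness and convergence to zero in probability. On the circle, $|X(z)|^2$ is distributed as $L_1\xi_1+L_2\xi_2$ with independent standard exponentials $\xi_i$. Hence
$$\|X\|_p=O_P(N^{1/2})\quad(p<\infty),\qquad \big\||X|^{-1}\big\|_p=O_P(N^{-1/2})\quad(p<4).\tag{1}$$

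Let $X_i^-=z^{L_i-1}X_i(1/z)$ and $w^-=z^{N-2}w(1/z)$ be the time reversals. To realize all dimensions on one probability space, take four independent power series $f_1,f_2,f_1^-,f_2^-$ with independent standard complex Gaussian coefficients. Read the first half of $x_i$ from $f_i$, and the remaining entries backwards from $f_i^-$. Almost surely $X_i\to f_i$ and $X_i^-\to f_i^-$ locally uniformly in the disc. Almost surely the zeros of $X_1X_2$ and $f_1f_2$ are simple and avoid the origin and any fixed circle.

**Definition 1 (Residue Operator).** For each zero $\alpha$ of $f_1$ in the unit disc let $\rho_\alpha=1/(f_1'(\alpha)f_2(\alpha))$. We set
$$c_k=\sum_\alpha\rho_\alpha\alpha^k,\qquad H=(c_{j+k})_{j,k\ge0},\qquad \Gamma w=\sum_{j\ge0}(Hw)_j\,z^{-j-1}.$$
The operators $H^-,\Gamma^-$ are built in the same way from $f_1^-,f_2^-$.

The next two lemmas are proved in the appendices.

**Lemma 1.** *Almost surely $\sum|\rho_\alpha|<\infty$, the map $\Gamma:\ell^2\to L^3$ is compact, and $H$ is compact and injective on $\ell^2$. Exchanging $f_1$ and $f_2$ changes $H$ into $-H$. Moreover $s^2\,\mathbb P(\|H\|>s)\to1$ as $s\to\infty$.*

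**Lemma 2.** *We have $\mathbb P(\beta>s\sqrt N)\le Cs^{-2}$ for all $s>0$. With $(Rw)(z)=(\Gamma w)(z)+(\Gamma^-w^-)(1/z)$,*
$$\sup_{\|w\|\le1}\|S^+w-(Rw)X\|=o_P(\sqrt N),\tag{2}$$
$$\sup_{\|w\|\le1}\Big|\tfrac1N\|S^+w\|^2-\|Hw\|^2-\|H^-w^-\|^2\Big|=o_P(1).\tag{3}$$

**Theorem 1.** *Let $s_1\ge s_2\ge\dots>0$ be the singular values of $H\oplus H^-$. For every $k$,*
$$N\lambda_k\longrightarrow s_k^{-2}\quad\text{in probability}.$$
*Furthermore $\mathbb P(N\lambda_1\le t)\le Ct$ for all $t>0$, and $\mathbb P(s_1^{-2}\le t)=2t+o(t)$ as $t\to0$.*

*Proof.* Let $\Pi$ keep the first $\lfloor(N-1)/2\rfloor$ coefficients. By compactness, $H\Pi\to H$ and $H^-\Pi\to H^-$ in norm. The vectors $\Pi w$ and $\Pi w^-$ use disjoint sets of coordinates of $w$. So (3) and the min–max principle show that the $k$th largest singular value of $S^+/\sqrt N$ tends to $s_k$. The tail statements follow from Lemma 2, Lemma 1 and the independence of $H$ and $H^-$. ∎

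*Remark.* Most zeros of $X_1X_2$ crowd near the unit circle, but these do not determine the gap. The limit comes from the few zeros at a fixed distance from the circle, and hence from the first and last samples of the signals. It does not depend on $\theta$.

## III. Noise Threshold of the SDP

The measurement map of [4] sends $M=\sum_ky_ky_k^*$ to the $2\times2$ trigonometric polynomial
$$\mathcal A(M)=\sum_kY_kY_k^*,\qquad|z|=1,$$
whose coefficients are the $4N-4$ correlations. In particular $\operatorname{tr}M=\int\operatorname{tr}\mathcal A(M)$. We observe $B=XX^*+E$, where the noise $E$ is Hermitian with the same frequencies. The program considered in [3]–[5] is
$$\text{minimize }\|\mathcal A(M)-B\|\quad\text{subject to }M\succeq0.\tag{4}$$

### A. The Stability Constant

**Definition 2 (Stability Constant).** Let
$$\kappa(x)=\sup_{M\succeq0,\ M\ne xx^*}\frac{\|M-xx^*\|_F}{\|\mathcal A(M)-XX^*\|}.$$

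This is the smallest constant for which $\|M-xx^*\|_F\le\kappa\|E\|$ holds for all $E$ and all solutions $M$ of (4). Indeed, for a solution, $\mathcal A(M)$ is the projection of $B$ onto a closed convex cone containing $XX^*$, so $\|\mathcal A(M)-XX^*\|\le\|E\|$. Conversely, every $M\succeq0$ solves (4) for $B=\mathcal A(M)$.

**Lemma 3.** *Every coprime pair of full degrees satisfies $\kappa(x)\le4(1+\beta\|X\|_4)^2$.*

*Proof.* Let $M\succeq0$ and $E=\mathcal A(M)-XX^*$. Write $M=\sum y_ky_k^*$ with $y_k=a_kx+u_k$ and $u_k\perp x$. Then
$$M=a\,xx^*+xg^*+gx^*+Z,\qquad a=\sum|a_k|^2,\quad g=\sum\bar a_ku_k,\quad Z=\sum u_ku_k^*.$$
Since $X^\perp X=0$, we have on the circle
$$X^\perp E\,(X^\perp)^*=\sum|Su_k|^2,\qquad X^\perp EX=|X|^2Sg+\sum(Su_k)\,U_k^*X.$$
The first identity gives $\sum|Su_k|^2\le|X|^2|E|$, so $\operatorname{tr}Z\le\beta^2\|X\|_4^2\|E\|$. In the second identity the powers of $|X|$ then cancel:
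$$|Sg|\le|E|+|E|^{1/2}\Big(\sum|U_k|^2\Big)^{1/2}.$$
Hölder's inequality yields
$$\|g\|\le\beta\|Sg\|_{4/3}\le\beta\big(\|E\|+(\|E\|\operatorname{tr}Z)^{1/2}\big)\le\beta(1+\beta\|X\|_4)\|E\|.$$
Taking traces gives $|a-1|\|x\|^2\le\sqrt2\|E\|+\operatorname{tr}Z$. Therefore
$$\|M-xx^*\|_F\le\sqrt2\|E\|+2\operatorname{tr}Z+2\|x\|\|g\|,$$
and $\|x\|\le\|X\|_4$ completes the proof. ∎

### B. Minimum-Phase Solutions

For the lower bound we take $E=\varepsilon I$ with $\varepsilon>0$. Here both energies are overestimated by $\varepsilon$ and all other measurements are exact. This is the bias that white sensor noise adds to a spectral density.

The matrix Fejér–Riesz theorem [14] states that a trigonometric matrix polynomial $B$ which is positive definite on the circle equals $FF^*$ there, for a matrix polynomial $F$ invertible on the closed disc. The factor is unique up to a constant unitary on the right.

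Apply this to $B=XX^*+\varepsilon I$. The function $F^{-*}=(F^{-1})^*$ has only non-positive frequencies, and row $i$ of $B$ has frequencies at most $L_i-1$. So row $i$ of $F=BF^{-*}$ has degree at most $L_i-1$. The columns $Y,Y'$ of $F$ therefore represent vectors $y,y'\in\mathbb C^N$. The matrix $M=yy^*+y'y'^*$ solves (4) with residual zero. We call it the *minimum-phase solution*.

### C. Main Result

Set $\mu=\exp\mathbb E\log(\theta\xi_1+(1-\theta)\xi_2)$ and $e_0=(1,0,0,\dots)$.

**Theorem 2.** *For Gaussian signals the following statements hold.*

*(i) For every $\eta>0$ there is $C$ such that $\mathbb P(N^2/C\le\kappa(x)\le CN^2)\ge1-\eta$ for large $N$.*

*(ii) Fix $t>0$, and let $M_t$ be the minimum-phase solution for $\varepsilon=t/N$. Then, in probability,*
$$\frac{x^*M_tx}{\|x\|^4}\longrightarrow\Phi(t):=\big\langle(I+\mu tH^*H)^{-1}e_0,e_0\big\rangle.\tag{5}$$
*Almost surely $\Phi$ decreases strictly from $1$ to $0$.*

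*(iii) Call $E$ admissible if $\|E\|\le\nu_N\|x\|^2$. If $N^2\nu_N\to0$, then $\|M-xx^*\|_F=o_P(\|x\|^2)$ uniformly over all admissible $E$ and all solutions $M$ of (4). If $N^2\nu_N\to\infty$, then with probability tending to one some admissible $E$ has a solution whose leading eigenvector is asymptotically orthogonal to $x$.*

*Remark.* In the normalization of [4], the threshold is a received SNR of order $N^4$. The partition enters (5) only through $\mu$. By concavity and symmetry, $\mu$ is largest at $\theta=1/2$. So unequal partitions do better in (5), as was observed for Gaussian noise in [4].

*Proof of Theorem 2.* We begin with (ii). Choose the unitary factor so that $y'\perp x$ and $\Delta=\det F$ satisfies $\Delta(0)>0$. Put $a=x^*y/\|x\|^2$. The left side of (5) is then $|a|^2$.

*Step 1: exact identities.* Define $(p,q)^T=F^{-1}X$. These functions are analytic on the closed disc, and on the circle
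$$|p|^2+|q|^2=X^*B^{-1}X=\frac{|X|^2}{|X|^2+\varepsilon}\le1.$$
By (1), $\|p\|^2+\|q\|^2=1+o_P(1)$. From $X=pY+qY'$ we get $Sy=\Delta q$ and $Sy'=-\Delta p$. Hence
$$y=ax+S^+(\Delta q),\qquad y'=-S^+(\Delta p).\tag{6}$$
On the other hand, $F=BF^{-*}$ reads
$$(Y,Y')=(\bar pX,\bar qX)+\varepsilon F^{-*}.\tag{7}$$
The last term has pointwise operator norm at most $\sqrt\varepsilon$. Multiplying (7) by $X^\perp$ also shows that the polynomials $\Delta p$ and $\Delta q$ have degree less than $\max(L_1,L_2)$.

*Step 2: the determinant.* We have $|\Delta|^2=\varepsilon(|X|^2+\varepsilon)=te^{\psi}$, where $\psi=\log((|X|^2+\varepsilon)/N)$. In particular $\|\Delta\|=O_P(1)$.

The law of $\psi(z)$ does not depend on the point $z$ of the circle. Its fourth moments are bounded, and its mean tends to $\log\mu$. For $z\ne z'$ the Gaussian vectors $X(z)/\sqrt N$ and $X(z')/\sqrt N$ become independent, so $\operatorname{Cov}(\psi(z),\psi(z'))\to0$ boundedly. Thus the Fourier coefficients satisfy $\hat\psi_0\to\log\mu$ and $\hat\psi_k\to0$ for $k\ne0$, in probability.

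Since $\Delta$ has no zero in the closed disc,
$$\Delta=\sqrt t\,\exp\Big(\hat\psi_0/2+\sum_{k\ge1}\hat\psi_kz^k\Big).$$
So with $\tau=\sqrt{\mu t}$, each Taylor coefficient of $\Delta-\tau$ is $o_P(1)$.

*Step 3: the limit equations.* The sequence $(\Delta-\tau)p$ has norm $O_P(1)$, and each of its coefficients is $o_P(1)$. The same is true of $(\Delta p)^-$, by the degree bound in Step 1. Compactness of $\Gamma$ and $\Gamma^-$ gives $R(\Delta p)=\tau\Gamma p+o_P(1)$ in $L^3$, and likewise for $q$.

Now compare (6) with (7), using (2) and $\|X\|_6=O_P(\sqrt N)$. Each of the functions
$$\phi=\bar q+\tau\Gamma p,\qquad\phi=\bar p-a-\tau\Gamma q$$
satisfies $\|\phi X\|=o_P(\sqrt N)$. By (1), $\|\phi\|_1\le\|\phi X\|\,\||X|^{-1}\|=o_P(1)$. Also $|a|^2\le\operatorname{tr}M_t/\|x\|^2=O_P(1)$, so $\|\phi\|_3=O_P(1)$. Interpolation gives
$$\bar q=-\tau\Gamma p+o_P(1),\qquad\bar p=a+\tau\Gamma q+o_P(1)\qquad\text{in }L^2.\tag{8}$$

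*Step 4: solving the equations.* Let $r=(q_{k+1})_{k\ge0}$. Comparing coefficients in (8), with errors in $\ell^2$, we find
$$q_0=o_P(1),\qquad\bar r=-\tau Hp+o_P(1),\qquad\bar p_0=a+o_P(1).$$
The Hankel structure gives $(Hq)_j=c_jq_0+(Hr)_{j+1}$. So the second equation in (8) says that $\bar p-\tau Hr$ is a multiple of $e_0$ up to $o_P(1)$. Since $H$ is symmetric, $\bar H=H^*$, and conjugation yields
$$(I+\tau^2H^*H)p=\omega e_0+o_P(1),\qquad\omega=O_P(1).$$
It follows that $p_0=\omega\Phi(t)+o_P(1)$ and
$$1+o_P(1)=\|p\|^2+\tau^2\|Hp\|^2=|\omega|^2\Phi(t)+o_P(1).$$
Therefore $|a|^2=|\omega|^2\Phi(t)^2+o_P(1)=\Phi(t)+o_P(1)$, which is (5). The properties of $\Phi$ follow from the spectral theorem, because $H$ is injective.

*Step 5: parts (i) and (iii).* Lemmas 2 and 3 with (1) give $\kappa=O_P(N^2)$, and hence the first half of (iii). The noise belonging to $M_1$ has norm $\sqrt2/N$, so
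$$\frac\kappa{N^2}\ge\frac{\|x\|^2}{\sqrt2N}\Big(1-\frac{x^*M_1x}{\|x\|^4}\Big)\longrightarrow\frac{1-\Phi(1)}{\sqrt2}>0.$$
This proves (i).

Finally, suppose $N^2\nu_N\to\infty$. By (ii) we can let $t_N\to\infty$ so slowly that $t_N\le N^2\nu_N/2$ and $x^*M_{t_N}x=o_P(\|x\|^4)$. The corresponding noise is admissible with probability tending to one. The matrix $M_{t_N}$ has rank two and trace at least $\|x\|^2$, so its largest eigenvalue is at least $\|x\|^2/2$. The squared cosine between $x$ and a leading eigenvector is therefore at most $2x^*M_{t_N}x/\|x\|^4=o_P(1)$. ∎

*Remark.* If (4) is replaced by the feasibility problem $M\succeq0$, $\|\mathcal A(M)-B\|\le2\|E\|$, the failure occurs for every noise direction. Indeed, $M_t$ is feasible whenever $\|E\|\ge\sqrt2\,t/N$.

## IV. Robustness without Relaxation

The data still determine the signal well beyond the threshold of Theorem 2. The second estimator below is a form of the cross-relation method [7], and it needs only one singular value decomposition.

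**Theorem 3.** *The following bounds hold uniformly in $E$.*

*(i) If $y$ minimizes $\|YY^*-B\|$, then*
$$\|yy^*-xx^*\|_F\le2\big(2+\|x\|^2/\lambda_1\big)^{1/2}\|E\|=O_P(N)\,\|E\|.$$

*(ii) If $y$ minimizes $\|Y^\perp B\|$ among unit vectors, then*
$$\sin\angle(x,y)\le O_P(N)\,\|E\|_\infty/\|x\|^2.$$

*Proof.* Let $u=S^+Sy$ be the component of $y$ orthogonal to $x$.

(i) The difference $D=YY^*-XX^*$ satisfies $\|D\|\le2\|E\|$ and $\det D=-|Sy|^2$. Hence $|Sy|^2\le|D|^2/2$ and $\|u\|^2\le\|D\|^2/(2\lambda_1)$. Also $\big|\|y\|^2-\|x\|^2\big|\le\sqrt2\|D\|$. Insert these bounds into
$$\|yy^*-xx^*\|_F^2=(\|y\|^2-\|x\|^2)^2+2\|x\|^2\|u\|^2$$
and apply Theorem 1.

(ii) We have $Y^\perp B=-(Sy)X^*+Y^\perp E$. Comparison with the candidate $x/\|x\|$ gives $\||X|\,Sy\|\le2\|E\|_\infty$. By Hölder's inequality, Lemma 2 and (1),
$$\|u\|\le2\beta\,\big\||X|^{-1}\big\|_{10/3}\|E\|_\infty=O_P(1)\,\|E\|_\infty.\qquad∎$$

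*Remark.* No estimator tolerates all noise of relative size much larger than $N^{-1/2}$. The shifted signal $Y=(X-X(0))/z$ is asymptotically orthogonal to $x$, while $\|YY^*-XX^*\|=O_P(\sqrt N)$.

## V. Conclusion

For Gaussian signals, one random Hankel operator and an independent copy describe the small eigenvalues of the dual certificate. The same operator describes the breakdown of the convex program at relative noise level $N^{-2}$. The rank-one problem remains accurate at every level $o(N^{-1})$.

Our lower bound concerns the worst solution of (4), as the guarantee in [5] does. It does not exclude that a rule for choosing among the solutions, or a different convex program, does better. We have also not located the best possible threshold between $N^{-1}$ and $N^{-1/2}$.

## Appendix A: Sums over Zeros

For a random variable $\xi$ put $[\xi]=\sup_ss\,\mathbb P(|\xi|>s)^{1/2}$. The norm $\sup_A\mathbb P(A)^{-1/2}\mathbb E|\xi|1_A$ lies between $[\xi]$ and $2[\xi]$. Together with the union bound this gives
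$$\Big[\sum\xi_i\Big]\le2\sum[\xi_i],\qquad\mathbb E|\xi|\le2[\xi],\qquad\big[\max|\xi_i|\big]^2\le\sum[\xi_i]^2.$$
The first inequality also holds for integrals. Moreover $[\xi]^2$ is at most the expectation of its conditional version. A centred complex Gaussian of variance $K$ has $[1/\xi]\le K^{-1/2}$.

Let $(P,Q)$ be $(f_1,f_2)$ or $(X_1,X_2)$, in either order. Let $L\le\infty$ be the length of $P$, let $K(z)=\sum_{k<L}|z|^{2k}$, and let $\alpha$ run over the zeros of $P$. For $\phi\ge0$ the Kac–Rice formula reads
$$\mathbb E\sum_\alpha\frac{\phi(\alpha)}{|P'(\alpha)|^{m}}=\int\phi(z)\,\mathbb E\big(|P'(z)|^{2-m}\,\big|\,P(z)=0\big)\frac{dA(z)}{\pi K(z)},\tag{9}$$
where $dA$ is area measure. It follows by fixing all coefficients except $P(0)$ and applying the area formula to $z\mapsto P(0)-P(z)$.

Put $J=\infty$ for series and $J=\lceil\log_2N\rceil$ for polynomials. Define
$$A_j=\{2^{-j-1}<1-|z|\le2^{-j}\}\quad(0\le j<J),\qquad A_J=\{0<1-|z|\le2^{-J}\},$$
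$$\Gamma_jw=\sum_{\alpha\in A_j}\frac{w(\alpha)}{P'(\alpha)Q(\alpha)(z-\alpha)}.$$
Fix $j$, write $d=2^{-j}$, and cut $A_j$ into $1/d$ equal sectors $I$. Set $b_I=\sum_{\alpha\in I}|P'(\alpha)|^{-1}$.

**Lemma 4.** *We have $\mathbb E\sup_I|P|^m\le C_md^{-m/2}$ for $m\ge1$, and $(\mathbb E\,b_I^{5/2})^{2/5}\le Cd^{3/2}$. Moreover*
$$\big[\|\Gamma_j\|_{2\to3}\big]\le Cd^{1/30}\ \text{ for series},\qquad\big[\|P\Gamma_j\|_{5/4\to2}\big]\le C\sqrt N\,d^{1/30}\ \text{ for polynomials},$$
*where the last operator acts on polynomials of degree at most $N-2$.*

*Proof.* *One sector.* On the $d/4$-neighbourhood $I^+$ of $I$, the variance $K$ is comparable to $1/d$. The sub-mean value inequality gives the first bound, even on the $d/8$-neighbourhood of $I$. By Lagrange's identity,
$$\operatorname{Var}(P'(z)\mid P(z))=\frac1{K(z)}\sum_{k<l<L}(l-k)^2|z|^{2(k+l-1)}\ge\frac1{Cd^3}\qquad(z\in I),$$
as one sees by keeping the terms with $l\le\min(L-1,1/d)$. Hence (9) gives $\mathbb E\sum_{\alpha\in I}|P'(\alpha)|^{-3}\le Cd^{9/2}$.

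For $z_0\in I$, let $n$ count the zeros within distance $d/16$ of $z_0$. Jensen's formula gives
$$2^n\le\max_{|z-z_0|\le d/8}|P(z)|\big/|P(z_0)|,$$
so $\mathbb E\,2^{n/2}\le C$ by Cauchy–Schwarz. A bounded number of these discs cover $I$. Thus every moment of the number $n_I$ of zeros in $I$ is bounded. The bound on $b_I$ now follows from $b_I\le n_I^{2/3}\big(\sum_{\alpha\in I}|P'(\alpha)|^{-3}\big)^{1/3}$ and Hölder's inequality.

*The largest weight.* Let $a=\max_I\sum_{\alpha\in I}|P'(\alpha)Q(\alpha)|^{-1}$. Conditionally on $P$ we have $[a]^2\le Cd\sum_Ib_I^2$. For polynomials define $P^\#(z)=\max_{|\zeta-z|\le2/N}|P(\zeta)|$ on the circle. The sub-mean value inequality gives $\mathbb E\|P^\#\|_6^{10}\le CN^5$. Taking expectations, with Hölder's inequality in the second case, we obtain
$$[a]\le Cd^{3/2},\qquad\big[a\|P^\#\|_6\big]\le C\sqrt N\,d^{3/2}.\tag{10}$$

*Summation over the sectors.* Put $w_I=\sup_I|w|$. The sets $I^+$ have bounded overlap and lie in an annulus or disc of radial width at most $Cd$. This set lies in the unit disc for series, and in $|z|\le1+1/N$ for polynomials. There the circle means of $|w|^{5/4}$ are at most $C\|w\|_{5/4}^{5/4}$. By subharmonicity,
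$$\Big(\sum_Iw_I^{5/4}\Big)^{4/5}\le Cd^{-4/5}\|w\|_{5/4}.\tag{11}$$
Let $z_I$ be the point of the circle on the bisector of $I$, and put $\Sigma(z)=\sum_Iw_I/(d+|z-z_I|)$. Young's inequality for the cyclic convolution with $(1+|l|)^{-1}\in\ell^{15/8}$ gives
$$\|\Sigma\|_3\le Cd^{-2/3}\Big(\sum_Iw_I^{5/4}\Big)^{4/5}\le Cd^{-22/15}\|w\|_{5/4}.\tag{12}$$

Let $|z|=1$ and $\alpha\in I$. For series, $d+|z-z_I|\le C|z-\alpha|$, so $|\Gamma_jw|\le Ca\Sigma$. For polynomials,
$$\Big|\frac{P(z)}{z-\alpha}\Big|\le\frac{2P^\#(z)}{1/N+|z-\alpha|}\le\frac{CP^\#(z)}{d+|z-z_I|}.$$
If $|z-\alpha|<1/N$, the first inequality is the maximum principle on the disc of radius $2/N$ about $z$; otherwise it is immediate. Hence $\|P\Gamma_jw\|\le Ca\|P^\#\|_6\|\Sigma\|_3$. Since $\frac32-\frac{22}{15}=\frac1{30}$, both operator bounds follow from (10) and (12). ∎

## Appendix B: Proof of Lemma 1

**Convergence.** Lemma 4 gives $\mathbb E\sum_{\alpha\in A_j}|\rho_\alpha|\le Cd$. With $m=8$ it also gives $\mathbb E\sup_{A_j}|f_i|\le Cd^{-5/8}$. Summing over $j$, we find that almost surely
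$$\sum_\alpha|\rho_\alpha|(1-|\alpha|)^{-2/3}<\infty,\qquad f_i(z)=O\big((1-|z|)^{-2/3}\big).\tag{13}$$
Also $\sum_j\|\Gamma_j\|_{2\to3}<\infty$ almost surely. Each $\Gamma_j$ has finite rank, and testing on monomials shows that $\sum_j\Gamma_j=\Gamma$. So $\Gamma$ and $H$ are compact. For bounded $w$ we obtain $(Hw)_k=\sum_\alpha\rho_\alpha\alpha^kw(\alpha)$.

**Antisymmetry.** The sum of $c_k$ and its counterpart for $(f_2,f_1)$ is the limit of $\frac1{2\pi i}\oint z^k/(f_1f_2)\,dz$ over the circles of radius $r_n=1-2^{-n}$. The expected modulus of this integral is at most $\pi(1-r_n^2)$, so the limit is zero.

**Injectivity.** The kernel of a Hankel operator is closed and invariant under multiplication by $z$. By Beurling's theorem [15], every non-zero such subspace of the Hardy space contains an inner function. So it suffices to treat bounded $w$ with $Hw=0$.

For such $w$ we have $\sum\rho_\alpha w(\alpha)\phi(\alpha)=0$ for all polynomials $\phi$, and hence for all $\phi$ analytic on the closed disc. By dilation and dominated convergence, using (13), this extends to analytic $\phi=O((1-|\zeta|)^{-2/3})$. Fix $z$ with $f_1(z)\ne0$ and take the Bezoutian
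$$\phi(\zeta)=\frac{f_1(z)f_2(\zeta)-f_2(z)f_1(\zeta)}{z-\zeta}.$$
We obtain the absolutely convergent identity $\sum_\alpha w(\alpha)/(f_1'(\alpha)(z-\alpha))=0$. On the other hand, for $r_n>|z|$,
$$\frac{w(z)}{f_1(z)}-\sum_{|\alpha|<r_n}\frac{w(\alpha)}{f_1'(\alpha)(z-\alpha)}=\frac1{2\pi i}\oint_{|\zeta|=r_n}\frac{w(\zeta)\,d\zeta}{f_1(\zeta)(\zeta-z)}.$$
The expectations of $\|1/f_1(r_n\,\cdot)\|_1$ are summable, so these norms tend to zero almost surely. On that event the right side tends to zero for all bounded $w$ and all $z$. Hence $w=0$.

**The tail.** Let $H_r$ be the contribution of the zeros with $|\alpha|<r$, where $r$ is one of the $r_n$. It is a finite sum of rank-one terms with norms $K(\alpha)/|f_1'(\alpha)f_2(\alpha)|$.

Given $f_1$, the vector $(f_2(\alpha))_\alpha$ is a non-degenerate Gaussian. So for fixed $\eta>0$, two of the terms exceed $\eta s$ simultaneously with probability $O(s^{-4})$. The individual tails therefore add:
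$$s^2\,\mathbb P(\|H_r\|>s\mid f_1)\longrightarrow\sum_{|\alpha|<r}\frac{K(\alpha)}{|f_1'(\alpha)|^2}.$$
The left side is at most $4\big(\sum_{|\alpha|<r}K(\alpha)^{1/2}/|f_1'(\alpha)|\big)^2$, which is integrable by Lemma 4. By (9), the right side has expectation $r^2$. Thus $s^2\,\mathbb P(\|H_r\|>s)\to r^2$. Lemma 4 gives $[\|H-H_r\|]\to0$ as $r\to1$, and the claim follows. ∎

## Appendix C: Proof of Lemma 2

**A right inverse.** Let $G_i=\sum_{j\le J}\Gamma_j$ be formed with $(P,Q)=(X_i,X_{3-i})$, and let $G_i^-$ be the same operator for the reversed signals. Put
$$(R_iw)(z)=(G_iw)(z)+(G_i^-w^-)(1/z).$$
The value of $w/(X_1X_2)$ at $z$ equals that of $w^-/(X_1^-X_2^-)$ at $1/z$. So subtracting $R_1w+R_2w$ from $w/(X_1X_2)$ removes every pole on the Riemann sphere. Since the $R_iw$ have mean zero on the circle,
$$\frac w{X_1X_2}=\ell(w)+R_1w+R_2w,\qquad\ell(w)=\int\frac w{X_1X_2}.$$
Each $X_iR_iw$ is a polynomial of degree less than $L_i$. Hence
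$$Tw=\big(X_1(\ell(w)+R_1w),\,-X_2R_2w\big)^T$$
satisfies $STw=w$, and $S^+w$ is the projection of $Tw$ orthogonal to $x$.

**The constant term.** For $z\neq z'$ on the circle, the normalized values of $X_1$ can be written as $\xi$ and $\varrho\xi+\sigma\xi'$, with independent standard complex Gaussians $\xi,\xi'$. Here $\varrho=L_1^{-1}\sum_{k<L_1}(z'/z)^k$ and $\sigma^2=1-|\varrho|^2$. Pairing consecutive terms of $\varrho$ shows that $\sigma^2\ge|z-z'|^2/12$.

The bound $\mathbb E|c+\sigma\xi'|^{-1}\le C/(|c|+\sigma)$ gives $\mathbb E|X_1(z)X_1(z')|^{-1}\le C\log(2/\sigma)/N$. Integrating, we get $\mathbb E\|1/X_1\|_1^2\le C/N$. The norm and direction of $x_1$ are independent, and $\mathbb E\|x_1\|^{-2}=1/(L_1-1)$. Therefore $\mathbb E\,\|X_1\|^2\|1/X_1\|_1^2\le C$. Conditioning on $X_1$ now gives
$$\big[\,\|X_1\|\,\|1/(X_1X_2)\|_1\big]\le CN^{-1/2}.$$
By (11) with $j=J$, we have $\|w\|_\infty\le CN^{4/5}\|w\|_{5/4}$. Consequently
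$$\big[\|X_1\ell\|_{5/4\to2}\big]\le CN^{3/10}.\tag{14}$$
Summing Lemma 4 over $j$, for the signals and their reversals, and adding (14) proves $[\beta]\le C\sqrt N$.

**Convergence of $T$.** Fix $m$. By Hurwitz's theorem, the part of $G_1$ with $j\le m$ converges almost surely to the corresponding part of $\Gamma$, in the norm $\ell^2\to L^\infty$. By Lemma 4 and (1), the remaining parts of $X_1G_1$ and $X_1\Gamma$ have norm $O_P(2^{-m/30}\sqrt N)$ from $\ell^2$ to $L^2$, uniformly in $m$. Hence $\|X_1(G_1-\Gamma)\|=o_P(\sqrt N)$.

The antisymmetry in Lemma 1 gives $\|X_2(G_2+\Gamma)\|=o_P(\sqrt N)$ in the same way, and the same holds for the reversals. With (14), we conclude that
$$\sup_{\|w\|\le1}\|Tw-(Rw)X\|=o_P(\sqrt N).\tag{15}$$

**Averaging.** The function $\chi=|X|^2/N-1$ has $\|\chi\|_3=O_P(1)$. Each of its Fourier coefficients has mean zero and variance at most $1/N$. By Lemma 1, the functions $Rw$ and $|Rw|^2$ with $\|w\|\le1$ lie in a random compact subset of $L^{3/2}$ that does not depend on $N$. Fejér means converge uniformly on this set. It follows that, uniformly in $\|w\|\le1$,
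$$\int\chi\,Rw=o_P(1),\qquad\int\chi\,|Rw|^2=o_P(1).$$
Since $\int Rw=0$, the first relation and (15) give $x^*Tw=o_P(N)$. So $S^+w=Tw+o_P(\sqrt N)$, which proves (2). The second relation then proves (3), because the two summands of $Rw$ have disjoint frequencies. ∎
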